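# Approximate Dynamic Programming with Polynomial-Time Basis Function Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the basis functions (BFs) of an approximate linear program (ALP) can be learned efficiently when a Markov decision process (MDP) has exponentially many states. We introduce the adjoint operator basis function (AOBF) learning method, which applies the adjoint of the transition operator to the Bellman violations and compresses the result into an explicit BF. Under a standard concentrability condition, it matches, within any tolerance, every ALP solution of bounded separation norm. Its running time is polynomial in that bound, the horizon, the coverage constants, the inverse tolerance, and the *logarithm* of the number of states. The benchmark includes polynomial, separable, Fourier, ReLU, decision-tree, and tensor-train bases with their best possible parameters. Neither Bellman completeness nor an optimization oracle is needed, but the method does need a backward simulator. We prove that forward simulation cannot replace it. If learning parity with noise is hard, then no polynomial-time method that only simulates forward finds a near-optimal policy. This holds even when the uniform distribution covers every policy and the optimal value function is exponentially close to a short Fourier sum.

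## 1. Introduction

The optimal value function of a discounted Markov decision process (MDP) solves a linear program with one variable per state (Puterman 1994). The approximate linear program (ALP) restricts this program to the span of a few basis functions (BFs), and sampling reduces the number of constraints (de Farias and Van Roy 2003, 2004, Desai et al. 2012). Given a good basis and a sampling distribution that covers the optimal policy, an exponentially large MDP can thus be approximated in polynomial time. This theory does not say where the basis comes from.

Kernel and random BFs (Bhat et al. 2012, Pakiman et al. 2025) avoid manual design, but their guarantees refer to a Hilbert space fixed in advance. A single Fourier BF of unknown frequency typically has exponentially large norm in such a space (cf. Barron 1993).

Fathi and Lee (2026), following Parr et al. (2007), generate BFs from the model by applying the Bellman operator. Their exact method converges, but it processes every state in every iteration. Their scalable method backs up only a curated set of states. Since it starts from the constant BF, all the BFs it learns are constant off that set. They leave open how to reconcile accuracy with tractability, and suggest fitting a surrogate for the Bellman operator.

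Another line of work selects the BF that most violates the flow-balance constraints of the dual (Adelman and Klabjan 2012, Adelman et al. 2025). This requires solving a nonconvex problem at each iteration. Huang et al. (2026) use adjoint-weighted residuals to select from a prescribed pool. Tensor-train dynamic programming (Gorodetsky et al. 2018) and fitted value iteration (Munos and Szepesvári 2008) work with nonlinear classes, but their guarantees require the intermediate Bellman backups to be well approximated too.

We answer the question of Fathi and Lee in two parts.

1. **BFs can be learned in polynomial time** (Theorems 1 and 2). One algorithm matches, simultaneously, every ALP solution of polynomially bounded separation norm. It uses a covering distribution, a forward simulator, and a backward simulator. To our knowledge, no earlier BF learning method for general MDPs does this in polynomial time, even against a few Fourier BFs of unknown frequencies.
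2. **The Bellman operator does not suffice** (Theorem 3). Under a standard cryptographic assumption, no method that uses only a forward simulator has such a guarantee. This includes sampled Bellman backups combined with any polynomial-time surrogate.

Several of our tools come from earlier work. The penalized objective is that of Desai et al. (2012), and access to predecessor states appears in Abbasi-Yadkori et al. (2014). Compressing subgradients by means of queries is due to Gopalan et al. (2008). Our compression step adapts the tensor-train sweep (Cramer et al. 2010, Oseledets 2011), its agnostic analysis for quantum states (Bakshi et al. 2025; see also Arunachalam and Dutt 2026), and residual-based subspace enrichment (Dolgov and Savostyanov 2014). The lower bound hides information in noisy parities, as Golowich et al. (2024) do for exploration, and in a random subset of states, as Foster et al. (2022) do for offline data. Unlike those results and that of Kane et al. (2022), it holds with both a simulator at arbitrary states and a known distribution that covers every policy.

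Section 2 sets up the problem. Section 3 presents the AOBF method and its guarantees. Section 4 gives the lower bound, and Section 5 concludes. All proofs are in Appendix A.

## 2. MDP Formulation

Consider an MDP with states $\mathcal S\subseteq\{0,1\}^d$, a finite action set $\mathcal A$, costs $c(s,a)\in[0,1]$, transition probabilities $p(s'|s,a)$, and discount factor $\gamma\in(0,1)$. Integer state variables are written in binary. Let $H:=1/(1-\gamma)$ and
$$\mathcal T_aV:=c_a+\gamma P_aV,\qquad \mathcal TV:=\min_a\mathcal T_aV .$$
We write $V^\pi$ for the cost of a policy $\pi$, $\pi^*$ for an optimal policy, and $V^*$ for its cost.

Let $\nu$ be a state-relevance distribution, positive on $\mathcal S$ and zero elsewhere. It defines the norms $\|\cdot\|_{1,\nu}$ and $\|\cdot\|_{2,\nu}$ and the inner product $\langle\cdot,\cdot\rangle_\nu$. Without subscripts, vector norms and inner products are Euclidean. A stationary policy $\pi$ is *$C$-covered* if
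$$(1-\gamma)\,\nu^\top(I-\gamma P_\pi)^{-1}\le C\nu^\top .$$
This is the usual concentrability condition.

### 2.1. Linear Program Framework

For a BF vector $\Phi$, the program ALP($\Phi$) maximizes $\nu^\top V$ over $V=\Phi w$ subject to $V\le\mathcal TV$. Its smoothed form, with penalty $\beta\ge1$, maximizes the concave function
$$F(V):=\nu^\top V-\beta\,\|(V-\mathcal TV)^+\|_{1,\nu}.$$

### 2.2. Access to the Model

A *forward simulator* takes any pair $(s,a)$ and returns $c(s,a)$ together with a draw from $p(\cdot|s,a)$. Our method uses it along with the following two assumptions.

**Assumption 1 (Sequential access to $\nu$).** For every bit string $y$, the probability $\nu(y)$ that a state ends with $y$ can be computed.

We can then evaluate and sample both $\nu$ and the conditional distribution $\nu(x|y)$ of the leading bits.

**Assumption 2 (Backward simulator).** Given $s'\in\mathcal S$, we can draw a triple $(s,a,\omega)$ with $0\le\omega\le B$ such that, for every function $\lambda$ on $\mathcal S\times\mathcal A$,
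$$\mathbb E[\omega\,\lambda(s,a)]=\frac1{\nu(s')}\sum_{s,a}\nu(s)\,p(s'|s,a)\,\lambda(s,a).$$

Taking $\lambda=1$ gives
$$\sum_a\nu^\top P_a\le B\nu^\top, \tag{1}$$
so $B\ge|\mathcal A|$. Conversely, a backward simulator exists whenever (1) holds: draw $(s,a)$ in proportion to $\nu(s)p(s'|s,a)$ and set $\omega=\sum_a(\nu^\top P_a)(s')/\nu(s')$. This is efficient if the predecessors of a state can be listed.

As an example, suppose the state consists of a controlled component with $k$ values and a high-dimensional exogenous Markov chain, as in stopping, switching, and storage problems. Let $\nu$ be uniform on the first component and stationary on the second. Then every policy is $k$-covered, and the time-reversed chain gives a backward simulator with $B=k|\mathcal A|$.

Running time counts arithmetic operations and calls to these oracles. We treat symmetric eigendecomposition as a polynomial-time primitive and do not track rounding errors.

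### 2.3. The Benchmark Class

**Definition 1 (Separation norm).** For $W:\mathcal S\to\mathbb R$ and $1\le i\le d$, let $\mathsf M_i(W)$ be the matrix with rows $x\in\{0,1\}^i$, columns $y\in\{0,1\}^{d-i}$, and entries $\sqrt{\nu(x,y)}\,W(x,y)$, which are zero off $\mathcal S$. The *separation norm* of $W$ is
$$\|W\|_{\rm sep}:=\max_i\|\mathsf M_i(W)\|_*,$$
where $\|\cdot\|_*$ is the sum of the singular values.

The case $i=d$ shows that $\|W\|_{2,\nu}\le\|W\|_{\rm sep}$. The *tensor-train rank* of a function on $\{0,1\}^d$ is the largest rank of the same $d$ matrices, formed without the factor $\sqrt\nu$.

**Proposition 1 (Common bases have small separation norm).** *Suppose $\sqrt\nu$ has tensor-train rank at most $r_0$.*

*(i) If $W$ has tensor-train rank at most $r$, then $\|W\|_{\rm sep}\le\sqrt{rr_0}\,\|W\|_{2,\nu}$.*

*(ii) If $u$ is any real affine function of the state, then $\|\cos u\|_{\rm sep}\le\sqrt{r_0}$ and $\|u^+\|_{\rm sep}\le\sqrt{r_0}\,\max_{\mathcal S}|u|$.*

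Independent bits give $r_0=1$. The uniform distribution on a capacity set $\{s\in\mathbb Z_+^J:\sum_js_j\le\kappa\}$ has $r_0\le\kappa+1$, because each nonzero row is determined by a partial sum.

Tensor-train rank is subadditive. It equals one for a monomial in the bits, a leaf of a decision tree on the bits, or an exponential ridge function. It is at most two for a Fourier BF. For a separable function, or an arbitrary function of a sum of bounded integer coordinates, it is polynomial in the range of the coordinates and their number. Hence any combination of polynomially many such BFs has polynomial separation norm, provided its $\|\cdot\|_{2,\nu}$ norm is polynomial. By (ii), so does any one-hidden-layer ReLU network with polynomially bounded total weight.

The next lemma relates $F$ to the approximation error.

**Lemma 1 (The smoothed objective measures the error).** *Suppose (1) holds, $\pi^*$ is $C$-covered, and $\beta=2CH$. Then, for every $V$,*
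$$\|V^*-V\|_{1,\nu}\ \le\ \nu^\top V^*-F(V)\ \le\ 5BCH\,\|V^*-V\|_{1,\nu}.$$
*The first inequality is an equality if $V\le\mathcal TV$.*

## 3. Adjoint Operator Basis Function (AOBF)

### 3.1. The Flow Imbalance

Fix a value estimate $V$ and an integer $M$. A *sampled backup* at $s$ draws $M$ successors for each action and forms the sample-average estimate $\hat Q(s,a)$ of $(\mathcal T_aV)(s)$. It then selects a minimizing action $\hat a$ and sets
$$\hat\lambda(s,a):=\beta\,\mathbf 1\{a=\hat a,\ \hat Q(s,\hat a)<V(s)\}.$$
Let $\lambda:=\mathbb E\hat\lambda$. We regard $\nu(s)\lambda(s,a)$ as a trial dual solution that places flow on the violated constraints. Its *flow imbalance* is
$$g(s'):=1-\sum_a\lambda(s',a)+\frac{\gamma}{\nu(s')}\sum_{s,a}\nu(s)\,p(s'|s,a)\,\lambda(s,a).$$
The first two terms depend only on the Bellman backup at $s'$. The third applies the adjoint of the transition operator.

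**Lemma 2 (The flow imbalance is an approximate supergradient).** *If $\|V\|_{2,\nu}\le R$, then, for every $W$,*
$$F(W)\le F(V)+\langle g,W-V\rangle_\nu+2\beta R\sqrt{B/M}.$$
*At any chosen state, one backward call and two sampled backups give an unbiased estimate of $g$ whose absolute value is at most $G:=2\beta B$.*

Using $g$ itself as a BF would nest one more level of simulation at every iteration, at exponential cost. We replace it by an explicit function. The fact that $g$ can be queried at states of our choice is what makes this possible.

### 3.2. Basis Function Expansion

A *chain* is a sequence of subspaces $U_i\subseteq\mathbb R^{\{0,1\}^i}$ with $U_0=\mathbb R$ and $U_i\subseteq U_{i-1}\otimes\mathbb R^2$ for $1\le i\le d$. We store an orthonormal basis of each $U_i$ by its coefficients in the basis of $U_{i-1}\otimes\mathbb R^2$. If all dimensions are at most $D$, the basis vectors can be evaluated at a given bit string in $O(dD^2)$ operations.

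The BFs of a chain are the basis vectors of $U_d$, restricted to $\mathcal S$ and divided by $\sqrt\nu$. Evaluating them requires no simulation.

**Definition 2 (Basis-expansion step).** Given a chain $(U_i)$, a function $g$, and a threshold $\tau>0$, put $U_0'=\mathbb R$. For $i=1,\dots,d$, do the following.

1. Let the columns of $E_i$, stored by their coefficients, be an orthonormal basis of the orthogonal complement of $U_i$ in $U'_{i-1}\otimes\mathbb R^2$.
2. Compute a symmetric matrix $\hat\Gamma_i$ within Frobenius distance $\tau^2/4$ of $\Gamma_i:=E_i^\top\mathsf M_i(g)\mathsf M_i(g)^\top E_i$.
3. Take an orthonormal eigenbasis of $\hat\Gamma_i$. Obtain $U_i'$ by appending $E_iq$ to the basis of $U_i$ for each eigenvector $q$ whose eigenvalue exceeds $\tau^2/2$.

A BF appended at $i=d$ is called an *adjoint operator basis function*.

**Lemma 3 (One BF captures all useful directions).** *Suppose unbiased estimates of $g$, bounded by $G$, are available at any state. With probability at least $1-\delta$, the basis-expansion step succeeds in time polynomial in $d$, $\max_i\dim U_i$, $G$, $1/\tau$, and $\log(1/\delta)$, and the following properties hold.*

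*(i) Each dimension grows by at most $4G^2/\tau^2$, and at most one BF is appended.*

*(ii) Let $f:=\sqrt\nu\,g$, and let $\Pi$ be the orthogonal projection onto $U'_d$. Then, for every $W$,*
$$|\langle f-\Pi f,\sqrt\nu\,W\rangle|\le d\,\tau\,\|W\|_{\rm sep}.$$

Thus the discarded part of the imbalance is nearly orthogonal to the entire benchmark class. This replaces the nonconvex search for a most violated flow-balance constraint.

### 3.3. BF Learning Method

> **Algorithm 1: AOBF learning.**
>
> **Initialization:** Given $\beta,R\ge1$ and $\epsilon,\delta\in(0,1)$, set
> $$G=2\beta B,\quad K=\Big\lceil\frac{64G^2R^2}{\epsilon^2}\Big\rceil,\quad M=\Big\lceil\frac{64B\beta^2R^2}{\epsilon^2}\Big\rceil,\quad \tau=\frac{\epsilon}{4dR},\quad \alpha=\frac{R}{2G\sqrt K}.$$
> Let $U_i=\{0\}$ for $i\ge1$, so that $\Phi_0$ and $w_0$ are empty.
>
> **For** $k=0,\dots,K-1$:
>
> 1. Let $g_k$ be the flow imbalance of $V_k:=\Phi_kw_k$.
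> 2. Apply the basis-expansion step to $g_k$ to obtain $\Phi_{k+1}$. Give any new BF weight zero.
> 3. Compute an estimate $\Delta_k$ of $\sum_s\nu(s)g_k(s)\Phi_{k+1}(s)$ with Euclidean error at most $\epsilon/(8R)$.
> 4. Let $w_{k+1}$ be the projection of $w_k+\alpha\Delta_k$ onto the ball of radius $R$.
>
> **Return** $\Phi_K$ and $\hat V:=\frac1K\sum_{k<K}V_k$.

**Theorem 1 (Polynomial-time BF learning).** *Under Assumptions 1 and 2, the following hold with probability at least $1-\delta$. Algorithm 1 runs in time polynomial in $d$, $B$, $\beta$, $R$, $1/\epsilon$, and $\log(1/\delta)$. It returns at most $K$ BFs, each computable in polynomial time. Moreover,*
$$F(\hat V)\ \ge\ \max_{\|W\|_{\rm sep}\le R}F(W)-\epsilon .$$

No structure is assumed for the costs, the transitions, or the Bellman backups of the iterates. The bound $K$ does not involve $d$. Combining Theorem 1 with Lemma 1 gives the main guarantee.

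**Theorem 2 (Bounds, approximation error, and policy cost).** *Suppose in addition that $\pi^*$ is $C$-covered, and let $\beta=2CH$. On the event of Theorem 1, the following properties hold.*

*(a) For every BF vector $\Phi$ and every feasible solution $\tilde V$ of ALP($\Phi$) with $\|\tilde V\|_{\rm sep}\le R$,*
$$\nu^\top\tilde V-\epsilon\le F(\hat V)\le\nu^\top V^*
\qquad\text{and}\qquad
\|V^*-\hat V\|_{1,\nu}\le\|V^*-\tilde V\|_{1,\nu}+\epsilon .$$

*(b) $\displaystyle\|V^*-\hat V\|_{1,\nu}\le5BCH\min_{\|W\|_{\rm sep}\le R}\|V^*-W\|_{1,\nu}+\epsilon$.*

*(c) Let $\hat\pi$ play the action $\hat a$ of a fresh sampled backup of $\hat V$. If $\hat\pi$ is also $C$-covered, then*
$$\nu^\top(V^{\hat\pi}-V^*)\le2BCH\,\|V^*-\hat V\|_{1,\nu}+\epsilon .$$

Part (a) loses no multiplicative factor. The comparison basis may be chosen with full knowledge of the MDP, and its program enforces every constraint.

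By (b) and (c), suppose every policy is covered and $\|V^*\|_{\rm sep}\le R$. Then an $\epsilon$-optimal policy can be found in time polynomial in $d$, $B$, $C$, $H$, $R$, and $1/\epsilon$.

## 4. Limits of the Bellman Operator

We now show that Assumption 2 cannot be removed, even when (1) holds. A *forward planner* is a randomized algorithm that controls a trajectory started from $\nu$. It may call the forward simulator at arbitrary states, both before and during the trajectory. We use the standard low-noise form of learning parity with noise (Alekhnovich 2003).

**Assumption 3 (Learning parity with noise).** Let $\theta\in\mathbb F_2^n$ be uniform. Consider independent samples $(x,\langle x,\theta\rangle+e)$, where $x$ is uniform and $e$ is Bernoulli with mean $n^{-1/2}$. Every polynomial-time algorithm distinguishes these from uniform samples with only negligible advantage, that is, advantage $n^{-\omega(1)}$.

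### 4.1. Problem Formulation and Properties

Let $m\ge8$ be a power of two, and set
$$n=m^{12},\quad\eta=m^{-6},\quad L=m^3,\quad\gamma=1-\frac1{4m^2},\quad\sigma=\gamma^2(1-2\eta).$$
There are two actions, and $\nu$ is uniform. We describe the instances through their rewards, which equal $1-c$.

A state is a string $s=(h,x_1,y_1,\dots,x_m,y_m,u)$. It consists of a *layer* $h\in\{0,\dots,L-1\}$, *blocks* $(x_i,y_i)\in\mathbb F_2^n\times\mathbb F_2$, and a *tag* $u\in\{0,1\}^n$. Layers are grouped into *rounds* of length $m$, and $j:=h\bmod m$ is the *position* within the round.

An instance is specified by three independent secrets.

- Uniform keys $\theta_{h,i}\in\mathbb F_2^n$. They define the *word* $(y_i+\langle x_i,\theta_{h,i}\rangle)_{i\le m}$ of a state. The *balance* $z(s)$ is the number of ones in the word minus $m/2$.
- A *flag* $b(s)\in\{0,1\}$. For each layer and each list of blocks, it equals one on a uniformly random half of the tags.
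- A *correct action* at each state, chosen uniformly and independently.

To *emit* a state with target $(z',b')$, draw a uniform word with balance $z'$ and flip each bit independently with probability $\eta$. Then return a uniform state of the next layer with that word and with flag $b'$.

Layer $L-1$ is absorbing and has zero reward. In every other layer, a state with balance $z$ and flag $b$ moves by emission according to the table below, where $[\cdot]$ denotes clipping to $[-m/2,m/2]$.

| Position | Action | Reward | Target |
|---|---|---|---|
| $j<m-1$ | correct | $0$ | $(z,\,b)$ |
| $j<m-1$ | incorrect | $0$ | $([z-2b],\,0)$ |
| $j=m-1$ | either | $\gamma^hb$ | $(z',\,\mathbf 1\{z'>0\})$ |

In the last row, $z'$ is an unbiased random rounding of $[(z+1-2b)/\sigma^m]$ to an adjacent integer.

The balance is an encrypted account of future rewards. A round pays only if all of its actions are correct, and the account is debited whether the payment is collected or forfeited. The value therefore depends essentially on the layer and balance alone. By contrast, the nearby rewards at a state chosen by the planner depend only on its flag, which is a fair coin.

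**Lemma 4 (The instances satisfy our hypotheses).** *For all large $m$ and every choice of the secrets, the following properties hold.*

*(i) Every policy is $5m^6$-covered, and (1) holds with $B=10m^6$.*

*(ii) Some combination $\bar V$ of polynomially many Fourier BFs satisfies $\|\bar V\|_{\rm sep}\le5m^3$ and $\|V^*-\bar V\|_{1,\nu}\le800m^9e^{-m/8}$.*

*(iii) The optimal expected discounted reward is at least $3$.*

### 4.2. A Lower Bound for Forward Simulation

**Theorem 3 (Forward simulation does not suffice).** *Under Assumption 3, every polynomial-time forward planner earns expected discounted reward $o(1)$ on a random instance as $m\to\infty$. In particular, for all large $m$, its expected cost exceeds $\nu^\top V^*+2$ on some instance.*

*With a backward simulator, Algorithm 1 finds a policy within any inverse-polynomial tolerance of optimal on every instance, in polynomial time and with high probability, for all large $m$.*

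### 4.3. Discussions

Theorem 3 applies to Bellman operator BFs, Bellman residual BFs, random BFs, and fitted or tensor-train value iteration, whenever expectations are computed by simulation. It allows any polynomial-time rule for choosing curated states or extrapolating from them. It does not apply to methods that can read transition probabilities.

The obstacle is purely computational. By a union bound, one sample of polynomial size suffices to test the Bellman residual of $\bar V$ for all possible keys.

Coverage cannot be removed either. Let the actions flip one bit or do nothing, and let the cost be one except at a single hidden state. For uniform $\nu$ we have $B=d+1$. The function $V^*$ depends only on the Hamming distance to the hidden state, so it has tensor-train rank at most $d+1$. Yet finding that state takes exponentially many calls to either simulator.

## 5. Conclusion

BFs that compete with the best polynomial, Fourier, ReLU, or tensor-train basis can be learned in polynomial time under the coverage conditions used for constraint sampling. They are obtained from the dual flow imbalance, which a backward simulator lets us query at any state. Under Assumption 3, sampled Bellman backups cannot achieve the same.

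The polynomial in Theorem 1 has high degree, and we have not tested the method numerically. The constants $B$, $C$, and $R$ are hypotheses on the instance. Bounding them for specific inventory and queueing models remains open.

## Appendix A

### Proofs for Sections 2 and 3

*Proof of Proposition 1.* The entrywise product of matrices of ranks $r$ and $r_0$ has rank at most $rr_0$. The Frobenius norm of $\mathsf M_i(W)$ is $\|W\|_{2,\nu}$. The Cauchy–Schwarz inequality then gives (i), and in particular $\|\mathbf 1\|_{\rm sep}\le\sqrt{r_0}$.

For (ii), $e^{\mathrm iu}$ is a product of unimodular functions of single bits. Hence $\mathsf M_i(e^{\pm\mathrm iu})$ equals $\mathsf M_i(\mathbf 1)$ multiplied on both sides by diagonal unitary matrices, which proves the bound for $\cos u$. For $|u|\le\rho$,
$$|u|=\frac\rho2-\frac{4\rho}{\pi^2}\sum_{k\text{ odd}}\frac{\cos(k\pi u/\rho)}{k^2},\qquad
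u=\frac{8\rho}{\pi^2}\sum_{k\text{ odd}}(-1)^{\frac{k-1}2}\frac{\sin(k\pi u/2\rho)}{k^2}.$$
In each series the absolute values of the coefficients sum to $\rho$. Since $u^+=(u+|u|)/2$, the claim follows. $\square$

*Proof of Lemma 1.* Since $\mathcal T_{\pi^*}V\ge\mathcal TV$,
$$V-V^*=(I-\gamma P_{\pi^*})^{-1}(V-\mathcal T_{\pi^*}V)\le(I-\gamma P_{\pi^*})^{-1}(V-\mathcal TV)^+. \tag{2}$$
Coverage gives $\|(V-V^*)^+\|_{1,\nu}\le CH\|(V-\mathcal TV)^+\|_{1,\nu}$. The first inequality follows from $|V-V^*|=V^*-V+2(V-V^*)^+$. If $V\le\mathcal TV$, both positive parts vanish and equality holds.

For the second inequality, let $e:=|V-V^*|$. Then $(V-\mathcal TV)^+\le e+\sum_aP_ae$. By (1),
$$\nu^\top V^*-F(V)\le\big(1+2CH(1+B)\big)\nu^\top e\le5BCH\,\nu^\top e .\qquad\square$$

*Proof of Lemma 2.* Define the affine function
$$\mathscr L(W):=\nu^\top W-\sum_{s,a}\nu(s)\lambda(s,a)(W-\mathcal T_aW)(s).$$
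Then $\mathscr L(W)-\mathscr L(V)=\langle g,W-V\rangle_\nu$. Since $\lambda\ge0$ and $\sum_a\lambda(s,a)\le\beta$, we also have $F(W)\le\mathscr L(W)$.

Let $\xi(s):=\max_a|\hat Q(s,a)-(\mathcal T_aV)(s)|$. Then
$$\sum_a\hat\lambda(s,a)(V-\mathcal T_aV)(s)\ge\beta\big(V(s)-\hat Q(s,\hat a)\big)^+-\beta\xi(s)\ge\beta(V-\mathcal TV)^+(s)-2\beta\xi(s).$$
Moreover, $\mathbb E\xi(s)^2\le M^{-1}\sum_a(P_aV^2)(s)$, so (1) and Jensen's inequality give
$$\sum_s\nu(s)\,\mathbb E\xi(s)\le R\sqrt{B/M}. \tag{3}$$
Hence $\mathscr L(V)\le F(V)+2\beta R\sqrt{B/M}$, which proves the inequality.

To estimate $g(s')$, draw $(s,a,\omega)$ from the backward simulator and run fresh sampled backups at $s'$ and $s$. The quantity $1-\sum_{a'}\hat\lambda(s',a')+\gamma\omega\hat\lambda(s,a)$ has mean $g(s')$ and lies in $[1-\beta,1+\beta B]$. $\square$

The next two proofs use the standard *median-of-means estimate*. If a random vector $Z$ satisfies $\mathbb E\|Z\|^2\le S$, then $O((1+S/t^2)\log(2/\delta))$ independent copies determine $\mathbb EZ$ within distance $t$, with probability at least $1-\delta$. Indeed, by Chebyshev's inequality, the mean of a group of $\lceil36S/t^2\rceil$ copies is within $t/3$ with probability at least $3/4$. One forms $O(\log(2/\delta))$ groups and returns a group mean that is within $2t/3$ of more than half of the group means.

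*Proof of Lemma 3.* The step is well defined and returns a chain, because $U_i\subseteq U_{i-1}\otimes\mathbb R^2\subseteq U'_{i-1}\otimes\mathbb R^2$. The coefficients of $E_i$ are found by orthogonal completion in dimension $2\dim U'_{i-1}$.

*Step 1 (estimating $\Gamma_i$).* Let $E_i$ have $D\le2\dim U'_{i-1}$ columns, and let $e(x)^\top$ be its row $x$. Then $\sum_x\|e(x)\|^2=D$.

Draw the last $d-i$ bits $y$ from $\nu$, and draw $x,x'$ independently from $\nu(\cdot|y)$. Let $\hat g,\hat g'$ be independent estimates of $g(x,y)$ and $g(x',y)$, and set
$$Z:=\frac{\hat g\,\hat g'\,e(x)e(x')^\top}{\sqrt{\nu(x|y)\,\nu(x'|y)}} .$$
Then
$$\mathbb EZ=\sum_{y,x,x'}f(x,y)f(x',y)\,e(x)e(x')^\top=\Gamma_i,\qquad \mathbb E\|Z\|_F^2\le G^4D^2 .$$
The median-of-means estimate with failure probability $\delta/d$, followed by symmetrization, gives $\hat\Gamma_i$.

*Step 2 (growth of the dimensions).* By Weyl's inequality, the number of vectors appended at stage $i$ is at most the number of eigenvalues of $\Gamma_i$ above $\tau^2/4$. This is at most $4G^2/\tau^2$, since $\operatorname{tr}\Gamma_i\le\|f\|^2\le G^2$. For $i=d$ it is at most one, since $\mathsf M_d(g)$ has a single column. This proves (i). It also bounds $D$, and hence the running time.

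*Step 3 (the discarded part).* Let $\Pi_i$ be the orthogonal projection onto $U_i'\otimes\mathbb R^{\{0,1\}^{d-i}}$. These spaces decrease with $i$, and $\Pi_0=I$ and $\Pi_d=\Pi$.

Let $Q_i$ be the projection onto the span of the eigenvectors discarded at stage $i$. Arranged as a $2^i\times2^{d-i}$ matrix, $(\Pi_{i-1}-\Pi_i)f$ equals $E_iQ_iE_i^\top\mathsf M_i(g)$. Its squared spectral norm is
$$\|Q_i\Gamma_iQ_i\|_{\rm op}\le\tau^2/2+\tau^2/4\le\tau^2 .$$
By the duality of the spectral and nuclear norms,
$$|\langle(\Pi_{i-1}-\Pi_i)f,\sqrt\nu\,W\rangle|\le\tau\|\mathsf M_i(W)\|_* .$$
Summing over $i$ proves (ii). $\square$

*Proof of Theorem 1.*

*Step 1 (running time).* Allow each basis-expansion step and each estimate $\Delta_k$ a failure probability of $\delta/(2K)$, and condition on their success. By Lemma 3, there are at most $K$ BFs, and the chain has dimensions at most $4KG^2/\tau^2$.

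For $s\sim\nu$, the vector $\hat g_k(s)\Phi_{k+1}(s)$ has the mean required in line 3. Its second moment is at most $G^2K$, because each BF has $\|\cdot\|_{2,\nu}$ norm at most one. The median-of-means estimate therefore gives $\Delta_k$ in polynomial time. Each estimate of $g_k$ costs $O(|\mathcal A|M)$ simulator calls and evaluations of $V_k$, and $|\mathcal A|\le B$.

*Step 2 (one iteration).* Identify weight vectors with elements of $U_d$ through its orthonormal basis. This is consistent across iterations, since basis vectors are only appended. Then $V_k=w_k/\sqrt\nu$ on $\mathcal S$, so $\|V_k\|_{2,\nu}\le\|w_k\|\le R$.

Let $f_k:=\sqrt\nu\,g_k$, and let $\Pi$ be the projection onto $U_d$ after line 2. Line 3 gives $\|\Delta_k-\Pi f_k\|\le\epsilon/(8R)$, and hence $\|\Delta_k\|\le2G$.

Fix $W$ with $\|W\|_{\rm sep}\le R$. Put $v:=\sqrt\nu\,W$, so that $\|v\|\le R$. By Lemma 2 and the choice of $M$,
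$$F(W)-F(V_k)\le\langle f_k,v-w_k\rangle+\epsilon/4 .$$
Since $w_k\in U_d$, we have $\langle f_k-\Pi f_k,w_k\rangle=0$. Lemma 3 gives $|\langle f_k-\Pi f_k,v\rangle|\le d\tau R=\epsilon/4$. Finally, $|\langle\Pi f_k-\Delta_k,v-w_k\rangle|\le\epsilon/4$. Therefore,
$$F(W)-F(V_k)\le\langle\Delta_k,v-w_k\rangle+3\epsilon/4. \tag{4}$$

*Step 3 (telescoping).* Line 4 is a radial scaling, so it coincides with the projection onto the ball of radius $R$ in $\mathbb R^{\{0,1\}^d}$. That ball contains $v$, and hence
$$\|w_{k+1}-v\|^2\le\|w_k-v\|^2-2\alpha\langle\Delta_k,v-w_k\rangle+4\alpha^2G^2 .$$
Summing over $k$ and using $w_0=0$,
$$\frac1K\sum_{k<K}\langle\Delta_k,v-w_k\rangle\le\frac{R^2}{2\alpha K}+2\alpha G^2=\frac{2GR}{\sqrt K}\le\frac\epsilon4 .$$
Averaging (4) and using the concavity of $F$ gives $F(\hat V)\ge F(W)-\epsilon$. The success event does not depend on $W$. $\square$

*Proof of Theorem 2.* By Lemma 1 and Theorem 1, every $W$ with $\|W\|_{\rm sep}\le R$ satisfies
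$$\|V^*-\hat V\|_{1,\nu}\le\nu^\top V^*-F(\hat V)\le\nu^\top V^*-F(W)+\epsilon .$$
Taking $W=\tilde V$ and using the equality case of Lemma 1 proves (a). The upper bound in Lemma 1 proves (b).

For (c), we have $V^{\hat\pi}-V^*=(I-\gamma P_{\hat\pi})^{-1}\ell$, where $\ell(s):=\mathbb E(\mathcal T_{\hat a}V^*)(s)-V^*(s)\ge0$. Since $\hat a$ minimizes $\hat Q(s,\cdot)$,
$$\ell(s)\le2\,\mathbb E\max_a|\hat Q(s,a)-(\mathcal T_aV^*)(s)|\le2\,\mathbb E\xi(s)+2\sum_a\big(P_a|\hat V-V^*|\big)(s).$$
By coverage, (1), and (3),
$$\nu^\top(V^{\hat\pi}-V^*)\le2CHR\sqrt{B/M}+2BCH\|V^*-\hat V\|_{1,\nu}.$$
The first term is at most $\epsilon/8$. $\square$

### Proofs for Section 4

*Proof of Lemma 4.* We use $H=4m^2$, together with
$$\sigma^m\ge1-\frac1m,\qquad \frac1{4m}\le1-\gamma^{2m}\le\frac1{2m}.$$

*Step 1 (the balance cannot drift outward).* Let $\zeta:=z+1-2b$. We compare $\zeta$ at a state with its value $\zeta'$ at the target.

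At a position $j<m-1$, both actions give $\zeta'=\zeta$ in the absence of clipping, and clipping can only reduce $|\zeta'|$. At position $m-1$, we have $|\zeta|\le m-1$, so $|\zeta|/\sigma^m\le|\zeta|+1$ and therefore $|z'|\le|\zeta|+1$. By the choice of the new flag, $|\zeta'|=|z'|-1$ if $z'\ne0$, and $\zeta'=1$ otherwise.

Thus $\max\{|\zeta|,1\}$ increases only through flipped bits, by at most one per flip. Let $N$ be the total number of flips along the trajectory. Whatever the actions,
$$|z_t|\le|z_0|+N+2\quad\text{for all }t. \tag{5}$$

*Step 2 (coverage).* Condition on the initial layer. The balance $z_0$ has the centered binomial distribution $q$, and it is independent of $N$. The function $q(z)$ decreases in $|z|$, and adjacent values differ by a factor of at most $m$. Hence, for every integer $i\ge0$,
$$\mathbb P(|z_0|\ge|z|-i)\le(m+1)m^iq(z).$$
Also, $\mathbb E\,m^N\le(1+\eta m)^{mL}\le2$. By (5),
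$$\mathbb P(z_t=z)\le2(m+1)m^2q(z).$$

Given its layer, balance, and flag, an initial or emitted state is uniform on a set that makes up a fraction $q(z)/2$ of the layer. Its probability is therefore at most $4(m+1)m^2\le5m^3$ times the uniform probability on that layer.

A state in layer $h\le L-2$ can be occupied at time $t$ only from initial layer $h-t$. A state in the last layer can be reached from at most $L$ initial layers. So $\mathbb P(s_t=s)\le5m^3L\,\nu(s)=5m^6\nu(s)$ for all $s$, $t$, and policies. This gives coverage. Taking $t=1$ and the two constant policies gives (1), which proves (i).

*Step 3 (the value function).* Define
$$W(s):=\frac{\gamma^h}2\left(\frac{\gamma^{2(m-1-j)}}{1-\gamma^{2m}}+\sigma^{m-1-j}z(s)\right),\qquad\bar V:=H-W .$$
Then $|W|\le3m\gamma^h$. An emission with target balance $z'$ has mean balance $(1-2\eta)z'$.

Suppose $h\le L-2$ and $|z|\le m/4$, so that no clipping occurs. If $j<m-1$, then $\gamma P_aW(s)=W(s)$ for the correct action, and $\gamma P_aW(s)\le W(s)$ for the other. If $j=m-1$, the reward plus $\gamma P_aW(s)$ equals
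$$\gamma^hb+\frac{\gamma^h}2\left(\frac{\gamma^{2m}}{1-\gamma^{2m}}+z+1-2b\right)=W(s).$$
Since $1+\gamma H=H$, it follows that $\mathcal T\bar V=\bar V$ at all these states.

The states with $|z|>m/4$ have mass at most $2e^{-m/8}$ by Hoeffding's inequality, and their residual is at most $7m$. In the last layer, the residual is at most $3m\gamma^{L-1}\le6me^{-m/4}$. Hence $\|\mathcal T\bar V-\bar V\|_{1,\nu}\le20me^{-m/8}$.

If $\pi$ is greedy for $\bar V$, then
$$V^*-\bar V\le V^\pi-\bar V=(I-\gamma P_\pi)^{-1}(\mathcal T\bar V-\bar V).$$
Together with (2) and part (i), this gives $\|V^*-\bar V\|_{1,\nu}\le2\cdot5m^6\cdot H\cdot20me^{-m/8}=800m^9e^{-m/8}$.

Within a layer, $z=-\frac12\sum_i(-1)^{y_i+\langle x_i,\theta_{h,i}\rangle}$. So $W$ is a sum of $L(m+1)$ terms, each a multiple of a layer indicator times a parity. Each term has tensor-train rank one and is a combination of $L$ Fourier BFs. By Proposition 1,
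$$\|\bar V\|_{\rm sep}\le H+3m\sqrt{L(m+1)}\le5m^3,$$
which proves (ii).

*Step 4 (the optimal reward).* The balance has mean zero in every layer, so
$$\nu^\top W\ge\frac{H(1-\gamma^L)}{L}\,\gamma^{2m}m=4(1-\gamma^L)\gamma^{2m}\longrightarrow4 .$$
The optimal reward is $H-\nu^\top V^*$, which differs from $\nu^\top W$ by $o(1)$ by (ii). This proves (iii). $\square$

*Proof of Theorem 3.* The statement about Algorithm 1 follows from Lemma 4 and Theorem 2(b)–(c), with $R=5m^3$.

Fix a polynomial-time forward planner. Its trajectory is absorbed within $L$ steps. We count these transitions as simulator calls, so the total number of calls is bounded by a polynomial $Q$. Calls in the last layer reveal nothing and can be ignored.

Call a state *emitted* if it first appears as the output of a call, and a *root* otherwise. Each emitted state has a parent and the action that produced it.

Let $\mathcal E$ be the event that there are emitted states at positions $0,1,\dots,m-1$ of one round, each after the first produced from the previous one by the correct action. We show that $\mathcal E$ has negligible probability.

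*Step 1 (lazy sampling).* In Experiment 1, a root receives a fair flag when it first appears. An emitted state receives a uniform tag, and its target flag is recorded in a table. Correct actions are drawn when first needed. The experiment halts if an emission repeats an earlier state.

In the true instance, given the flags assigned so far, the flag function is uniform among the consistent balanced functions. Hence a new root's flag is within $O(Q2^{-n})$ of fair. An emitted tag repeats an earlier one with probability $O(Q2^{-n})$, and otherwise it is uniform among the unused tags by symmetry. So Experiment 1 is within total variation distance $O(Q^22^{-n})$ of the true interaction.

*Step 2 (removing the balance from the rewards).* Define a second flag $b^\circ$ as follows.

- At a root, $b^\circ=b$.
- At an emitted state in position $0$, $b^\circ=0$.
- Any other emitted state inherits $b^\circ$ from its parent if the action was correct, and has $b^\circ=0$ otherwise.

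Experiment 2 is Experiment 1 with the rewards computed from $b^\circ$ in place of $b$. Within a round, both flags propagate by the same rule. They can therefore differ at position $m-1$ only after $\mathcal E$ has occurred. The two experiments coincide until then, so $\mathcal E$ has the same probability in both.

*Step 3 (removing the keys).* For $1\le k\le L$, let $\mathsf H_k$ be Experiment 2, modified so that the blocks of every state emitted into a layer $h\ge k$ are uniform. Thus $\mathsf H_L$ is Experiment 2.

In $\mathsf H_{k+1}$, the balances in layer $k$ affect only the targets of later emissions. Those targets affect neither the emitted strings, nor the rewards, nor $\mathcal E$. The keys of layer $k$ are therefore needed only to generate the blocks emitted into layer $k$.

We replace these blocks by uniform ones, one index $i$ at a time. A distinguisher draws all the other secrets itself and runs the experiment. When block $i$ of an emission into layer $k$ must encode a bit $w$ (before flipping), it takes a fresh challenge sample $(x,y)$ and uses $(x,y+w)$. Noisy parity samples give exactly the required distribution, since $\eta=n^{-1/2}$. Uniform samples give a uniform block.

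The distinguisher runs in polynomial time and can test whether $\mathcal E$ occurred. Choosing one of the fewer than $mL$ replacements at random, Assumption 3 shows that the probabilities of $\mathcal E$ in $\mathsf H_L$ and $\mathsf H_1$ differ negligibly.

*Step 4 (guessing the actions).* In $\mathsf H_1$, all emitted blocks and tags are uniform. Consider the emitted states in position $0$ and their emitted descendants within the same round. These states have $b^\circ=0$ whatever their correct actions are, so those actions can be drawn after the interaction has ended.

At most $Q$ of these states lie in position $m-1$. Each was reached by $m-1$ correct actions with probability $2^{1-m}$. Hence $\mathcal E$ has probability at most $Q2^{1-m}$ in $\mathsf H_1$, and negligible probability in Experiment 1.

*Step 5 (the planner's reward).* Outside $\mathcal E$, the controlled trajectory can be paid only in the round in which it starts. If it starts in layer $h_0$, that payment is at most $\gamma^{h_0}$, and $\mathbb E\gamma^{h_0}\le H/L=4/m$. In every case, the total discounted reward is at most $H=4m^2$. The expected reward in the true interaction is therefore at most $4/m$ plus a negligible amount. Lemma 4(iii) then gives the claim about the cost. $\square$
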